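# A Universal Lower Bound on the Linearized Efficiency of HSVD for Exponential Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods such as HSVD fit a sum of $p$ exponentials without optimization, but they are less precise than nonlinear least squares. We bound this loss for all $2p$ complex parameters jointly. Suppose the noise is white, $p$ is known, and the Hankel pencil is as nearly square as possible. Then for every number of samples $n\ge 2p$, all distinct complex nodes, and all nonzero amplitudes, the linearized D-efficiency of HSVD is at least $1/3$ per parameter. No condition is placed on separation or damping. Moreover, the linearized covariance matrix is at most $(2p+1)^2$ times the Cramér–Rao matrix, and an example with $n=2p+2$ shows that the order $p^2$ is sharp. Both bounds follow from one inequality for subspace angles, which we obtain by writing an oblique projector in closed form using an orthogonal polynomial on the unit circle. The square shape is essential: for any other limiting aspect ratio, the worst-case variance ratio grows exponentially in $p$. Finally, we verify that the linearization remains valid at a fixed level of Gaussian noise when a fixed signal is sampled increasingly finely.

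## 1. Introduction

Fitting exponentials to data involves a choice between two kinds of algorithm. Nonlinear least squares attains the Cramér–Rao bound in the limit of small noise, but it requires nonconvex optimization. Subspace methods need only standard matrix factorizations, but they give up some precision. Here we ask how much they can give up. The measurements are

$$
y=f(\theta)+g\in\mathbb C^n,\qquad f(\theta)=V_n(z)\,a,\qquad [V_N(z)]_{j,k}=z_k^{\,j}\quad(0\le j<N), \tag{1.1}
$$

where $\theta=[z,a]\in\mathbb C^{2p}$. Throughout, the nodes $z_1,\dots,z_p\in\mathbb C$ are distinct, the amplitudes $a_k$ are nonzero, and $p$ is known. Both the frequency and the damping of each term are unknown.

Write $n=L+M$ with $L,M\ge p$. HSVD [4, 12], which is also the single snapshot form of ESPRIT [16], forms the Hankel matrix $H=[y_{i+j}]_{0\le i\le L,\,0\le j<M}$ and the matrix $U$ of its $p$ leading left singular vectors. It returns $\tilde\theta=[\tilde z,\tilde a]$, where

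$$
\tilde z=\operatorname{eig}(U_\downarrow^+U_\uparrow),\qquad \tilde a=V_n(\tilde z)^+y. \tag{1.2}
$$

The arrows $\downarrow$ and $\uparrow$ delete the last and the first row, respectively. We call the method *balanced* if $|L-M|\le1$.

To measure precision we use the framework that Hokanson [8] developed for projected nonlinear least squares. Let $J$ be the Jacobian of $f$ at $\theta$, let $\mathcal J$ be its range, and let $g$ have mean zero and covariance $\sigma^2I$. If the residual is projected onto a subspace $\mathcal W$ before it is minimized, the linearized covariance and the Cramér–Rao matrix are

$$
\Sigma_{\mathcal W}=\sigma^2(J^*P_{\mathcal W}J)^{-1},\qquad \Sigma_{\rm CR}=\sigma^2(J^*J)^{-1}.
$$

The linearized D-efficiency is determined by the canonical angles $\phi_1\le\dots\le\phi_{2p}$ between $\mathcal W$ and $\mathcal J$ [8, §3]:

$$
\eta:=\frac{\det\Sigma_{\rm CR}}{\det\Sigma_{\mathcal W}}=\prod_{k=1}^{2p}\cos^2\phi_k. \tag{1.3}
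$$

In [8], HSVD is the less precise competitor. To first order, however, it is itself a projected method, for a subspace $\mathcal W$ of dimension $2p$ described in Section 2. Our main result, proved in Sections 3 and 4, is that for balanced HSVD

$$
\sum_{k=1}^{2p}\sec\phi_k\le4p,\qquad \eta^{1/(2p)}\ge\frac13,\qquad \Sigma_{\mathcal W}\preceq(2p+1)^2\,\Sigma_{\rm CR}. \tag{1.4}
$$

Thus, averaged over the principal directions, HSVD at most doubles the linearized standard deviation, however many exponentials there are and however they cluster. Section 5 shows that the orders in $p$ cannot be improved and that balance is necessary.

The first order error of subspace methods has long been known [3, 9, 10, 15, 17]. It has been compared explicitly with the Cramér–Rao bound for a single exponential [7, 9, 15], and for fixed undamped nodes as $n\to\infty$ [3]. These calculations led to the rule that the pencil parameter should lie between $n/3$ and $2n/3$, and $n/3$ remains a common choice [18]. A second line of work bounds node errors at finite noise, either under separation assumptions [2, 6, 14] or for clusters on the unit circle [11, 13]. The bounds for clusters contain factors exponential in $p$ or in the cluster size. Minimax rates for clusters were found in [5], where the matrix pencil method was observed numerically to attain them.

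Bounds on individual nodes, even optimal ones, cannot give (1.4). As nodes coalesce, the errors of an efficient estimator become almost perfectly correlated. An estimator can then have the correct variance for every node and still have efficiency near zero. We know of no earlier lower bound on the efficiency of a subspace method that is uniform over the nodes and over $p$.

## 2. A projection perspective

In this section we find the subspace onto which HSVD implicitly projects, and we express its angles with $\mathcal J$ through a nuclear norm. Balance is not yet required.

### 2.1. Vectors as polynomials

We identify $\mathbb C^N$ with the space $\mathcal P_N$ of polynomials in $\zeta$ of degree less than $N$, where $\mathcal P_0=\{0\}$. The symbol $\int$ denotes the mean over the unit circle, so $\langle h,h'\rangle=\int h\overline{h'}$ is the Euclidean inner product. We also use the bilinear pairing $[y,h]=\sum_jy_jh_j$, for which

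$$
[f(\theta),h]=\sum_ka_kh(z_k),\qquad [J\,\delta\theta,h]=\sum_k\Big(a_k\,\delta z_k\,\frac{dh}{d\zeta}(z_k)+\delta a_k\,h(z_k)\Big). \tag{2.1}
$$

Let $q=\prod_k(\zeta-z_k)$. Let $u_k\in\mathcal P_L$ and $v_k\in\mathcal P_M$ be the polynomials of least norm with $u_k(z_j)=v_k(z_j)=\delta_{jk}$. They are orthogonal to $q\mathcal P_{L-p}$ and $q\mathcal P_{M-p}$, respectively, and their coefficients form the rows of $V_L^+$ and $V_M^+$. Define

$$
d_k:=(\zeta-z_k)\,u_kv_k\in\mathcal P_n,\qquad \mathcal D:=\operatorname{span}\{d_1,\dots,d_p\}.
$$

Each $d_k$ vanishes at every node, and its derivative at $z_j$ is $\delta_{jk}$.

### 2.2. Linearizing HSVD

Let $\mathcal W$ be spanned by the columns of $V_n$ and the conjugated coefficient vectors of $d_1,\dots,d_p$. Let $W$ be an orthonormal basis for it. The following theorem restates the known first order analysis [9, 17].

**Theorem 2.1.** *The matrix $W^*J$ is invertible. For fixed $\theta$, $L$, and $M$, the HSVD estimate with its nodes suitably ordered satisfies*

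$$
\tilde\theta=\theta+(W^*J)^{-1}W^*g+O(\|g\|^2)\qquad\text{as }g\to0.
$$

*In particular, its linearized covariance is $\Sigma_{\mathcal W}$.*

*Proof.* If $W^*J\,\delta\theta=0$, then (2.1) with $h=d_k$ gives $\delta z_k=0$. Then $V_n^*V_n\,\delta a=0$, so $\delta a=0$.

When $g=0$, the matrix $H$ has rank $p$ and kernel $q\mathcal P_{M-p}$, so its leading right singular subspace is spanned by the $v_k$. For small $g$ this subspace therefore has a basis $\tilde v_k=v_k+O(\|g\|)$ with $\tilde v_k(z_j)=\delta_{jk}$. The matrix $R$ with columns $H\tilde v_k/a_k$ has the same range as $U$, and

$$
R_{i,k}=z_k^{\,i}+[g,\zeta^i\tilde v_k]/a_k. \tag{2.2}
$$

Let $\tilde u_j=u_j+O(\|g\|)$ be the $j$th row of $R_\downarrow^+$. Then $U_\downarrow^+U_\uparrow$ is similar to

$$
R_\downarrow^+R_\uparrow=\operatorname{diag}(z)+\Delta,\qquad \Delta_{j,k}=[g,(\zeta-z_k)\tilde u_j\tilde v_k]/a_k. \tag{2.3}
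$$

As the nodes are distinct,

$$
a_k(\tilde z_k-z_k)=[g,d_k]+O(\|g\|^2). \tag{2.4}
$$

By (2.1), this says that $[J(\tilde\theta-\theta)-g,d_k]=O(\|g\|^2)$. The normal equations for $\tilde a$ give $V_n^*(J(\tilde\theta-\theta)-g)=O(\|g\|^2)$. Together these prove the expansion. ∎

The matrix pencil method has the same linearization [10]. It compresses $H_\uparrow-\lambda H_\downarrow$ to the leading singular subspaces of $H_\downarrow$. In bases that interpolate $\delta_{jk}$ at the nodes, the compressed pencil has entries $a_k(z_k-\lambda)\delta_{jk}+[g,(\zeta-\lambda)u_jv_k]+O(\|g\|^2)$, which again gives (2.4). Our first order results thus apply to it when the amplitudes are computed as in (1.2).

### 2.3. Relating subspace angles to a nuclear norm

Let

$$
\mathcal H:=q\,\mathcal P_{n-p},\qquad \mathcal N:=q^2\,\mathcal P_{n-2p},\qquad \mathcal T:=\mathcal H\ominus\mathcal N.
$$

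The interpolation conditions on the $d_k$ show that $\mathcal H$ is the direct sum of $\mathcal D$ and $\mathcal N$. Let $Q:\mathcal H\to\mathcal N$ be the oblique projector onto $\mathcal N$ along $\mathcal D$, and let $\|Q\|_*$ be the sum of its singular values.

**Lemma 2.2.** *The angles between $\mathcal W$ and $\mathcal J$ consist of $p$ zeros and the $p$ angles between $\mathcal D$ and $\mathcal T$. Moreover,*

$$
\sum_{k=1}^{2p}(\sec\phi_k-1)=\|Q\|_*-(n-2p).
$$

*Proof.* By (2.1), conjugating coefficients maps $\operatorname{Range}V_n$ to $\mathcal H^\perp$ and $\mathcal J$ to $\mathcal N^\perp=\mathcal H^\perp\oplus\mathcal T$. It maps $\mathcal W$ to $\mathcal H^\perp\oplus\mathcal D$. This proves the first claim.

The space $\mathcal D$ is the graph of a linear map $T:\mathcal T\to\mathcal N$, whose nonzero singular values are the nonzero $\tan\phi_k$. For $h\in\mathcal T$ and $r\in\mathcal N$ we have $Q(h+r)=r-Th$. Hence $QQ^*=I+TT^*$ on $\mathcal N$, which has dimension $n-2p$. Taking the trace of the square root proves the identity. ∎

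The first inequality in (1.4) is therefore equivalent to $\|Q\|_*\le n$.

## 3. A closed form for the oblique projector

The definition of $Q$ involves inverses of Vandermonde Gram matrices, which can be arbitrarily ill-conditioned. In this section we derive a formula without them. From now until Section 5 the method is balanced. Since $d_k$ is symmetric in $L$ and $M$, in studying $Q$ we may assume $M\in\{L,L+1\}$.

A bar now denotes pointwise conjugation on the unit circle. Let $\mathcal A$ be the algebra of rational functions with no poles in the closed unit disk, and let $\mathcal A_0=\zeta\mathcal A$. We use three elementary facts:

- Every rational function without poles on the circle splits orthogonally into a part in $\mathcal A$ and a part in $\overline{\mathcal A_0}$.
- Functions in $\mathcal A_0$ or $\overline{\mathcal A_0}$ have mean zero.
- The intersection $\mathcal A\cap\overline{\mathcal A}$ consists of the constants.

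### 3.1. An orthogonal polynomial

Put $m=L-p$. Let $\psi$ be the orthonormal polynomial of degree $m$ for the weight $|q|^2$ on the circle, and let $\psi^\#=\zeta^m\overline\psi$ be its reversal. We need two classical results [19, §1.7]. First, all zeros of $\psi$ lie in the open unit disk. Second, the Bernstein–Szegő identity holds:

$$
\int r\,\overline{s}\,|q|^2=\int\frac{r\,\overline{s}}{|\psi|^2}\qquad\text{for }r,s\in\mathcal P_{m+1}. \tag{3.1}
$$

For $N\in\{L,L+1\}$ define

$$
E:=q\psi^\#,\qquad w:=|E|^2,\qquad B:=\psi/\psi^\#,\qquad B_N:=\zeta^{N-L}B,\qquad \mathcal K_N:=\mathcal P_{N-p}/\psi^\#.
$$

Then $\int w=1$, and $B_N$ is a Blaschke product of degree $N-p$. By (3.1), multiplication by $E$ is an isometry from $\mathcal K_N$ onto $q\mathcal P_{N-p}$. Since $\overline{B_N}\,r/\psi^\#=\zeta^{L-N}r/\psi$, we also have

$$
\mathcal K_N\subset\mathcal A\cap B_N\overline{\mathcal A_0},\qquad \mathcal A=\mathcal K_N\oplus B_N\mathcal A. \tag{3.2}
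$$

The sum is orthogonal by the inclusion, and it exhausts $\mathcal A$ by a dimension count.

Let $G$ be the part of $w$ in $\mathcal A$, so that $w=G+\overline G-1$. Set

$$
F:=1-\overline G,\qquad \kappa:=G-\overline G.
$$

The function $\kappa$ is purely imaginary. As $w=G-F$ and $1+\kappa=G+F$,

$$
w(1+\kappa)=G^2-F^2,\qquad w(1-\kappa)=(F-1)^2-(G-1)^2. \tag{3.3}
$$

The first claim below is an instance of the known description of isometric measures for model spaces [1].

**Lemma 3.1.** *We have $G-1\in\zeta B\mathcal A$, and hence $F\in\overline{\zeta B\mathcal A}$. For every $e\in\mathcal K_L$,*

$$
\int|e|^2\,|1\pm\kappa|^2=\int|e|^2w^2.
$$

*Proof.* The constant $1=\psi^\#/\psi^\#$ belongs to $\mathcal K_{L+1}$. By the isometry, $\langle w-1,e\rangle=\langle E,Ee\rangle-\langle1,e\rangle=0$ for all $e\in\mathcal K_{L+1}$. The part of $w-1$ in $\mathcal A$ is $G-1$, so (3.2) gives $G-1\in\zeta B\mathcal A$.

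Next, $(w+\kappa)^2-1=4G(G-1)\in B\mathcal A$. For $e\in\mathcal K_L$ we have $B|e|^2\in\mathcal A_0$ by (3.2). Hence $\int|e|^2((w+\kappa)^2-1)=0$. The real part of this identity is $\int|e|^2(w^2-|\kappa|^2-1)=0$, and $1+|\kappa|^2=|1\pm\kappa|^2$. ∎

### 3.2. The interpolating polynomials

The next lemma contains a form of the Christoffel–Darboux formula, together with two companion identities. It holds whether the node lies inside, on, or outside the circle.

**Lemma 3.2.** *Fix $k$ and put $t=\zeta-z_k$. Let $(u,N)$ be $(u_k,L)$ or $(v_k,M)$. There are constants $\alpha,\beta$ and functions $X\in B_N\mathcal A$ and $Y\in\overline{\mathcal A_0}$ such that $\ell=\alpha-\beta B_N$ satisfies*

$$
tu=E\ell,\qquad u\overline E=X-Y,\qquad \ell G=\alpha+tX,\qquad \ell F=\alpha+tY.
$$

*Proof.* Since $u$ is orthogonal to $E\mathcal K_N$, the function $u\overline E$ is orthogonal to $\mathcal K_N$. By (3.2) it has the form $X-Y$.

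The polynomial $tu$ lies in $q\mathcal P_{N-p+1}$. Hence $\ell:=tu/E$ lies in $\mathcal P_{N-p+1}/\psi^\#\subset\mathcal A\cap B_N\overline{\mathcal A}$. Multiplying $u\overline E=X-Y$ by $t$ gives $\ell(G-F)=t(X-Y)$, or

$$
\ell G-tX=\ell F-tY.
$$

The left side lies in $\mathcal A$. By Lemma 3.1 the right side lies in $\overline{\mathcal A}$. Both therefore equal a constant $\alpha$.

Finally, $\ell-\alpha=tX-\ell(G-1)$ lies in $B_N\mathcal A$. It also lies in $B_N\overline{\mathcal A}$, because both $\ell$ and $1$ do. So it is a constant multiple of $B_N$. ∎

### 3.3. Dual bases

Let $b_1,\dots,b_m$ be an orthonormal basis of $\mathcal K_L$. Form a list of $n-2p$ pairs $(e_i,e_i^\circ)$, of three types:

$$
\big(b_j,\ (1-\kappa)b_j\big),\qquad \big(B_Mb_j,\ (1+\kappa)B_Mb_j\big),\qquad (B,B). \tag{3.4}
$$

Here $1\le j\le m$, and the last pair is included only if $M=L+1$. By (3.2) the $e_i$ are orthonormal. They lie in, and so form a basis of, the space

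$$
\mathcal K:=\mathcal P_{n-2p}/(\psi^\#)^2\subset\mathcal A\cap BB_M\overline{\mathcal A_0}.
$$

Consequently the functions $E^2e_i$ form a basis of $\mathcal N$.

**Theorem 3.3.** *For every $h\in\mathcal H$,*

$$
Qh=\sum_{i=1}^{n-2p}\Big\langle h\,\frac{\overline E}{E},\ e_i^\circ\Big\rangle\,E^2e_i. \tag{3.5}
$$

*Proof.* We show that the right side fixes $\mathcal N$ and annihilates $\mathcal D$.

*It fixes $\mathcal N$.* Let $h=E^2e$ with $e\in\mathcal K$, so that $h\overline E/E=we$. We must show that $\langle we,e_i^\circ\rangle=\langle e,e_i\rangle$. By (3.3), for the three types in (3.4) the difference of the two sides is the mean of

$$
\begin{aligned}
&e\,\overline{b_j}\,(G^2-1)\ -\ e\,\overline{b_j}\,F^2,\\
-\,&e\,\overline{B_Mb_j}\,(G-1)^2\ +\ e\,\overline{B_Mb_j}\,F(F-2),\\
&e\,\overline B\,(G-1)\ -\ e\,\overline B\,F,
\end{aligned}
$$

respectively. In each line the first term lies in $\mathcal A_0$, because $G-1\in\zeta B\mathcal A$ and $B\overline{b_j}\in\mathcal A_0$. The second term lies in $\overline{\mathcal A_0}$, because $F\in\overline{\zeta B\mathcal A}$ and $e\,\overline{BB_M}\in\overline{\mathcal A_0}$. All three means therefore vanish.

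*It annihilates $\mathcal D$.* Apply Lemma 3.2 to $u_k$ and to $v_k$, marking the quantities for $v_k$ with primes. Then

$$
\xi:=d_k\,\overline E/E=\ell\,(X'-Y')=\ell\ell'w/t.
$$

The first identity in (3.3) gives

$$
\xi(1+\kappa)=\frac{(\ell G)(\ell'G)-(\ell F)(\ell'F)}{t}=\alpha(X'-Y')+\alpha'(X-Y)+t(XX'-YY').
$$

This lies in $B\mathcal A+\overline{\mathcal A_0}$, so it is orthogonal to each $b_j$. Since $\overline{1-\kappa}=1+\kappa$, the coefficients of the first type vanish.

For the second type, note that $\ell(G-1)=\beta B+tX$ and $\ell(F-1)=\beta B+tY$. The same identities hold for the primed quantities with $B_M$ in place of $B$. The second identity in (3.3) then gives

$$
-\xi(1-\kappa)=\beta B(X'-Y')+\beta'B_M(X-Y)+t(XX'-YY').
$$

This lies in $B_M(B\mathcal A+\overline{\mathcal A_0})$, so it is orthogonal to each $B_Mb_j$.

Finally, if $M=L+1$, then $X'\in\zeta B\mathcal A$. Hence $\xi\overline B=(\alpha\overline B-\beta)(X'-Y')$ lies in $\mathcal A_0+\overline{\mathcal A_0}$ and has mean zero. ∎

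The only division in (3.5) is the quotient $\overline E/E$, which has modulus one almost everywhere. This is where balance matters: the same function $E$ serves both sides of the Hankel pencil.

## 4. The efficiency of balanced HSVD

We now bound the subspace angles, draw the statistical consequences, and show that they also govern the limit of large data.

### 4.1. Bounding the subspace angles

**Theorem 4.1.** *Let $p\ge1$ and $n\ge2p$. For any distinct nodes in $\mathbb C$ and any nonzero amplitudes, the subspace $\mathcal W$ of balanced HSVD satisfies*

$$
\sum_{k=1}^{2p}\sec\phi_k(\mathcal W,\mathcal J)\le4p.
$$

*Proof.* Formula (3.5) writes $Q$ as a sum of operators of rank at most one, so

$$
\|Q\|_*\le\sum_i\|e_i^\circ\|\,\|we_i\|.
$$

For the first two types in (3.4), Lemma 3.1 gives $\|e_i^\circ\|=\|we_i\|$. For the third type, $\|B\|=1=\int w\le\|wB\|$. Hence

$$
\|Q\|_*\le\sum_i\int w^2|e_i|^2=\int w\sum_i|Ee_i|^2. \tag{4.1}
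$$

An orthonormal family $\{r_j\}$ in $\mathcal P_N$ satisfies $\sum_j|r_j(\zeta)|^2\le N$ on the circle. This is Bessel's inequality, as evaluation at $\zeta$ has norm $\sqrt N$.

The functions $Eb_j$ are orthonormal in $\mathcal P_L$, so the first type contributes at most $L$ to the last sum in (4.1). The same functions, together with $EB$ when $M=L+1$, are orthonormal in $\mathcal P_M$. As $|B_M|=1$, the other two types contribute at most $M$. Since $\int w=1$, we obtain $\|Q\|_*\le L+M=n$. Lemma 2.2 completes the proof. ∎

### 4.2. Consequences for precision

Let $P:=J(W^*J)^{-1}W^*$. This is the projector onto $\mathcal J$ along $\mathcal W^\perp$, and its nonzero singular values are the $\sec\phi_k$.

**Corollary 4.2.** *In the setting of Theorem 4.1:*

1. *The linearized D-efficiency satisfies $\eta\ge9^{-p}$, that is, $\eta^{1/(2p)}\ge1/3$.*
2. *The $j$th largest eigenvalue of $\Sigma_{\rm CR}^{-1}\Sigma_{\mathcal W}$ is at most $(1+2p/j)^2$, and it equals one for $j>p$. In particular, $\Sigma_{\rm CR}\preceq\Sigma_{\mathcal W}\preceq(2p+1)^2\Sigma_{\rm CR}$.*
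3. *For fixed $\theta$ and $n$, and arbitrary perturbations $g\to0$,*

$$
\|y-f(\tilde\theta)\|\le(2p+1)\inf_{\theta'}\|y-f(\theta')\|+O(\|g\|^2).
$$

*Proof.* By Lemma 2.2, $p$ of the secants equal one. The other $p$ have sum at most $3p$, and hence product at most $3^p$. With (1.3), this proves the first claim.

The eigenvalues in the second claim are the $\sec^2\phi_k$. The nonnegative numbers $\sec\phi_k-1$ have sum at most $2p$, so the $j$th largest of them is at most $2p/j$.

For the third claim, Theorem 2.1 shows that the residual is $(I-P)g+O(\|g\|^2)$. We have $I-P=(I-P)(I-P_{\mathcal J})$. Since $P$ is a nonzero projector, $\|I-P\|\le\|P\|\le2p+1$.

It remains to bound the infimum from below. A competitor $f(\theta')$ within $\|g\|$ of $y$ lies within $2\|g\|$ of $f(\theta)$. For small $g$ its Hankel matrix has rank $p$, so HSVD recovers $\theta'$ from it exactly. Theorem 2.1 then gives $\theta'=\theta+O(\|g\|)$ after reordering. Thus the infimum is at least $\|(I-P_{\mathcal J})g\|-O(\|g\|^2)$. ∎

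### 4.3. The limit of large data

The experiment in [8, §7] holds the signal and the noise level fixed while the sample rate increases. The same angles describe this limit, as we prove in Appendix A.

**Theorem 4.3.** *Fix distinct $\lambda_1,\dots,\lambda_p\in\mathbb C$ and nonzero amplitudes, and let $z_k=e^{\lambda_k/n}$. Let $g$ be circular complex Gaussian with covariance $\sigma^2I$, where $0<\sigma=o(\sqrt n/\log^3n)$. Then balanced HSVD, with its nodes suitably ordered, satisfies*

$$
\sigma^{-1}\|J(\tilde\theta-\theta)-Pg\|\to0\quad\text{in probability as }n\to\infty.
$$

The standardized error $\sigma^{-2}\|J(\tilde\theta-\theta)\|^2$ is therefore asymptotically $\sum_k\chi_k\sec^2\phi_k$, where the $\chi_k$ are independent exponential variables of mean one. For an efficient estimator every weight is one. For HSVD the weights obey Theorem 4.1.

## 5. Three examples

The examples in this section all have nodes on the unit circle. The first two show that the orders in (1.4) are correct, and the third shows that balance cannot be dropped. We use a consequence of Lemma 2.2:

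$$
0\ne d\in\mathcal D,\quad h-d\in\mathcal N\qquad\Longrightarrow\qquad \sec\phi_{2p}\ge\|d\|/\|h\|. \tag{5.1}
$$

Indeed, $d$ and $h$ have the same orthogonal projection onto $\mathcal T$.

### 5.1. A loss in many directions

**Proposition 5.1.** *Let $L=M$ be a multiple of $p$, and let the nodes be the $p$th roots of unity. Then the $p$ largest angles all satisfy $\sec^2\phi_k=\frac43(1-p^2/n^2)$.*

*Proof.* For $p=1$ we have $u_1=L^{-1}\sum_{j<L}\zeta^j$ and $d_1=(\zeta^L-1)u_1/L$, so $\|d_1\|^2=16/n^3$. The projection of $d_1$ onto $\mathcal T$ is the shortest vector $h$ with $\sum h_j=0$ and $\sum jh_j=1$. Its squared norm is $12/(n^3-n)$, which gives the claim.

For general $p$ we have $u_k=L^{-1}\sum_{j<L}(\zeta/z_k)^j$, and $d_k$ is a multiple of $(\zeta^L-1)u_k$. Sorting coefficients by their index modulo $p$ splits $\mathcal H$, $\mathcal N$, and $\mathcal D$ into $p$ orthogonal copies of the single node problem of length $n/p$. ∎

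Here $\eta\to(3/4)^p$ as $n\to\infty$. So exponential decay of $\eta$ in $p$ does occur, and the best constant in Corollary 4.2(1) lies between $1/3$ and $\sqrt3/2$.

### 5.2. A large loss in one direction

**Proposition 5.2.** *For every $p\equiv1\pmod4$ and $L=M=p+1$, there are nodes on the unit circle with $\sec^2\phi_{2p}\ge p(p+2)/12$.*

*Proof.* Write $p=2r-1$ with $r$ odd. Let $b=\sum_{j<r}\zeta^{2j}$, so that $b(i)=1$. Take $z_1=i$, and let the other nodes be the zeros of $b$. As $b$ and $\zeta b$ are orthogonal and have equal norms, $u_1=v_1=(1-i\zeta)b/2$. We compare

$$
d_1=-\tfrac14(\zeta+i)(1+\zeta^2)b^2\qquad\text{with}\qquad h=\tfrac12(\zeta-i)(1-\zeta^2)b^2\in\mathcal P_n.
$$

They have the same values and first derivatives at every node, so $h-d_1\in\mathcal N$.

We have $\|b^2\|^2=(2r^3+r)/3$ and $\|(1-\zeta^2)b^2\|^2=\|(1-\zeta^{2r})b\|^2=2r$. Multiplying an even polynomial by $\zeta\pm i$ doubles its squared norm. With the parallelogram law, these facts give

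$$
\|h\|^2=r,\qquad \|d_1\|^2=\tfrac18\big(4\|b^2\|^2-2r\big)=\frac{r(4r^2-1)}{12}.
$$

Since $4r^2-1=p(p+2)$, the result follows from (5.1). ∎

### 5.3. Unbalanced pencils

**Proposition 5.3.** *Fix $p$, and let $n\to\infty$ with $L/n\to\tau\in(0,1)$. With the supremum taken over distinct nodes on the unit circle,*

$$
\liminf_{n\to\infty}\ \sup_z\ \sec^2\phi_{2p}\ \ge\ \frac{\min\{\tau,1-\tau\}}{4p-1}\,\big(4\tau(1-\tau)\big)^{-2p}.
$$

*Proof.* Let $c_{s,N}$ be the polynomial of least norm in $\mathcal P_N$ of the form $(\zeta-1)^sr$ with $r(1)=1$. Fix $n$ and let all nodes tend to $1$. Solutions of positive definite least squares problems with one nonzero linear constraint depend continuously on their data. Therefore

$$
q'(z_1)u_1\to c_{p-1,L},\qquad q'(z_1)v_1\to c_{p-1,M},\qquad q'(z_1)^2P_{\mathcal T}d_1\to c_{2p-1,n}.
$$

By (5.1), the supremum is at least $\|d\|^2/\|c_{2p-1,n}\|^2$, where $d=(\zeta-1)c_{p-1,L}\,c_{p-1,M}$.

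The coefficients $c_j$ of $c_{s,N}$ are values of a polynomial in $j$ of degree at most $s$, and $\sum_jj^ic_j=s!\,\delta_{is}$ for $i\le s$. Hence $N^{s+1}c_j$, as a polynomial in $x=j/N$, converges to $(2s+1)!/s!$ times the Legendre polynomial of degree $s$ evaluated at $2x-1$. Thus

$$
|c_0|\sim\frac{(2s+1)!}{s!\,N^{s+1}},\qquad \|c_{s,N}\|^2\sim\frac{(2s+1)!^2}{(2s+1)\,s!^2\,N^{2s+1}}.
$$

The first $\min\{L,M\}$ coefficients of $d$ are values of a polynomial of degree at most $2p-2$. Expansion in Legendre polynomials shows that any such polynomial $\rho$ satisfies $\int_0^1|\rho|^2\,dx\ge|\rho(0)|^2/(2p-1)^2$. Passing to Riemann sums, uniformly on this finite-dimensional space, gives

$$
\|d\|^2\ge(1-o(1))\,\frac{\min\{L,M\}}{(2p-1)^2}\left(\frac{(2p-1)!}{(p-1)!}\right)^4(LM)^{-2p}.
$$

The lower limit of the ratio is therefore at least

$$
\frac{\min\{\tau,1-\tau\}}{(4p-1)\,(\tau(1-\tau))^{2p}}\binom{2p-2}{p-1}^2\binom{4p-2}{2p-1}^{-2}.
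$$

Finally, $\binom{4p-2}{2p-1}\le4^p\binom{2p-2}{p-1}$. ∎

The customary choice $\tau=1/3$ is asymptotically optimal for one undamped exponential [9]. By Proposition 5.3, its worst-case variance ratio grows at least like $(9/8)^{2p}/p$.

## 6. Discussion

To first order, balanced HSVD retains a fixed fraction of the available information per parameter, for every sum of exponentials with distinct nodes and nonzero amplitudes. This limits what any refinement by optimization can gain on average. It also shows where a large gain is possible, since a few directions can have variance of order $p^2$ times the optimum. When many nodes may cluster, the results favor the square pencil.

Several questions remain. What is the best constant in Corollary 4.2(1)? Does the order $p^2$ persist when $n$ is much larger than $p$? The bounds (1.4) are uniform, but the remainders in Theorems 2.1 and 4.3 depend on the signal. At what noise level does the joint linearization fail? Finally, the proof uses the same scalar polynomial $q$ on both sides of the pencil. Is there a corresponding notion of balance for block Hankel matrices and multidimensional data?

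## Appendix A. Linearization at fixed noise

*Proof of Theorem 4.3.* Constants in this proof depend only on $\lambda$ and $a$, and $n$ is large. Let

$$
\gamma(\zeta)=\sum_jg_j\zeta^{-j},\qquad \Gamma=\max_{|\zeta|=1}|\gamma(\zeta)|,\qquad \varepsilon=\Gamma\,\frac{\log n}{n}.
$$

By Bernstein's inequality, $\Gamma$ is at most twice the maximum of $|\gamma|$ over $\lceil2\pi n\rceil$ equally spaced points. A union bound gives $\Gamma\le C\sigma\sqrt{n\log n}$ with probability tending to one. On this event $\varepsilon\to0$ and $\sqrt n\,\varepsilon^2/\sigma\to0$. It thus suffices to prove, for small $\varepsilon$, that

$$
\|J(\tilde\theta-\theta)-Pg\|\le C\sqrt n\,\varepsilon^2. \tag{A.1}
$$

*A weighted norm.* Put $\mu(\zeta)=(1+n|\zeta-1|)^{-1}$ and $\|h\|_\mu=\max_{|\zeta|=1}|h|/\mu$. This norm is unchanged by conjugating coefficients. We have $\int\mu\le Cn^{-1}\log n$, $\int\mu^2\le C/n$, and $|\zeta-z_k|\mu\le C/n$. Since $[g,h]=\int\gamma h$, it follows that

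$$
\|h\|\le\frac{C\|h\|_\mu}{\sqrt n},\qquad |[g,h]|\le C\varepsilon\|h\|_\mu,\qquad |[g,(\zeta-z_k)uv]|\le\frac{C\varepsilon}{n}\|u\|_\mu\|v\|_\mu. \tag{A.2}
$$

Write $H=H_0+H_g$ for the signal and noise parts. Then $\|H_g\|\le\Gamma$, and $(H_gh)(\zeta)$ is the mean over $\omega$ of $\gamma(\omega)h(\omega)\sum_{i\le L}(\zeta\omega)^i$. The geometric sum is at most $Cn\mu(\zeta\omega)$ in modulus. The triangle inequality gives $\mu(\zeta\omega)\mu(\omega)\le\mu(\zeta)(\mu(\zeta\omega)+\mu(\omega))$. Hence

$$
\|H_gh\|_\mu\le Cn\varepsilon\|h\|_\mu. \tag{A.3}
$$

The same bound holds for $H_g^*$ and $(H_g)_\downarrow$.

*The signal.* Summation by parts gives

$$
\|h\|_\mu\le Cn\Big(\max_j|h_j|+\sum_j|h_{j+1}-h_j|\Big)\qquad(h\in\mathcal P_n). \tag{A.4}
$$

So for $N\in\{L,L+1,M,n\}$ the columns of $V_N$ have $\mu$-norm $O(n)$. Also, $V_N^*V_N/n$ converges to the positive definite Gram matrix of the functions $e^{\lambda_kx}$ on $[0,\frac12]$ or $[0,1]$. These facts have the following consequences:

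- The $u_k$ and $v_k$ have $\mu$-norm $O(1)$.
- The $p$th singular value of $H_0$ is at least $cn$.
- Both $\|H_0h\|_\mu$ and $\|H_0^*h\|_\mu$ are at most $Cn^{3/2}\|h\|$.
- The orthogonal projector $\Pi h=\sum_kh(z_k)v_k$ onto $\operatorname{Range}H_0^*$ is bounded in the $\mu$-norm.

From $\tilde V^+=(\tilde V^*\tilde V)^{-1}\tilde V^*$ we also obtain:

(∗) If the columns of $\tilde V-V_N$ have $\mu$-norm $O(n\varepsilon)$, then $\tilde V$ has full column rank and the rows of $\tilde V^+-V_N^+$ have $\mu$-norm $O(\varepsilon)$.

*The singular vectors.* Let $Hv=su$ and $H^*u=sv$, where $u$ and $v$ are unit vectors and $s$ is one of the $p$ largest singular values. For small $\varepsilon$, Weyl's inequality gives $s\ge cn/2$ and separates these singular values from the others. By (A.3),

$$
\|u\|_\mu+\|v\|_\mu\le C\sqrt n+C\varepsilon(\|u\|_\mu+\|v\|_\mu),
$$

so both norms are $O(\sqrt n)$. Thus $(I-\Pi)v=s^{-1}(I-\Pi)H_g^*u$ has $\mu$-norm $O(\varepsilon\sqrt n)$.

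By linearity, every $h$ in the leading right singular subspace satisfies $\|(I-\Pi)h\|_\mu\le C\varepsilon\sqrt n\|h\|$, and hence $\|(I-\Pi)h\|\le C\varepsilon\|h\|$. This subspace therefore contains vectors $\tilde v_k$ with $\Pi\tilde v_k=v_k$ and $\|\tilde v_k-v_k\|_\mu=O(\varepsilon)$. Now (2.2), (A.3), and (∗) give $\|\tilde u_j-u_j\|_\mu=O(\varepsilon)$.

*The parameters.* By (2.3) and (A.2), $n\Delta=O(\varepsilon)$ and $n\Delta_{k,k}=n[g,d_k]/a_k+O(\varepsilon^2)$. The numbers $n(z_k-1)$ converge to the distinct limits $\lambda_k$. Perturbation of simple eigenvalues therefore gives

$$
\tilde z_k-z_k=[g,d_k]/a_k+O(\varepsilon^2/n)=O(\varepsilon/n).
$$

By (A.4), statement (∗) now applies to $\tilde V=V_n(\tilde z)$. Let $V_n'$ have entries $jz_k^{j-1}$. Using (A.2) and Taylor's theorem,

$$
\tilde a-a=\tilde V^+\big(g-(\tilde V-V_n)a\big)=V_n^+\big(g-V_n'\operatorname{diag}(a)(\tilde z-z)\big)+O(\varepsilon^2).
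$$

Since $\|V_n^+V_n'\|=O(n)$, the error $\tilde\theta-\theta$ differs from $(W^*J)^{-1}W^*g$ by $O(\varepsilon^2/n)$ in the nodes and by $O(\varepsilon^2)$ in the amplitudes. The corresponding columns of $J$ have norms $O(n^{3/2})$ and $O(n^{1/2})$. This proves (A.1). ∎
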